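# Boundedness and Divergence of Consensus-ADMM for General QCQP

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the consensus-alternating direction method of multipliers (ADMM) can escape to infinity on a quadratically constrained quadratic program. If the objective matrix is positive definite, we prove that the primal iterates are bounded and the augmented Lagrangian is bounded from below. This holds for every penalty, every initial point and all constraints, jointly feasible or not. Moreover, only convex constraints can have unbounded dual variables. The same conclusions hold for indefinite objectives under an explicit condition on the penalty. For almost all matrices and all large penalties, the augmented Lagrangian is bounded from below on every run if and only if the program itself is bounded from below. Boundedness fails for cubic constraints.

**Keywords:** Augmented Lagrangian function, bounded multipliers, consensus-ADMM, quadratically constrained quadratic program

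## 1. Introduction

The consensus-ADMM of Huang and Sidiropoulos [1] treats a quadratically constrained quadratic program (QCQP) by giving each constraint its own copy of the variable. Each copy is updated by a QCQP with one constraint (QCQP-1), which can be solved globally even if it is nonconvex. It is shown in [1] that limit points are Karush-Kuhn-Tucker points when the residuals vanish. Huang, So and Zoubir [2] derived a descent inequality for the augmented Lagrangian, with a penalty threshold involving a constant that depends on the iterates. Summing that inequality requires a lower bound, for which they offer simulations: the function appeared bounded for positive definite objectives and unbounded for indefinite ones.

The general theory of nonconvex ADMM does not supply this bound. The analyses in [3–6] control the dual variables through the gradients of smooth blocks, which here determine only the sum of the dual variables. The result of [7] is local. Recently, Lin, Yang, Chen and Ma [8] obtained boundedness and convergence with one uniformly prox-regular constraint set and a Lipschitz nonsmooth term. They need a subtransversality condition, a large penalty and, when the constraint has its own copy of the variable, a restricted initial point. Infeasible and degenerate problems have been studied under convexity [9, 10] and for particular pairs of nonconvex sets [11].

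In this paper we ask which features of a QCQP can drive the iterates to infinity. The nonconvex constraints are the natural suspects, but the optimality conditions of QCQP-1 [12] show that a negative eigenvalue caps the multiplier of its constraint. Starting from this fact, we prove the lower bound observed in [2] with no constraint qualification, no feasibility assumption, and no restriction on the penalty or the initial point. To our knowledge, no unconditional bound was previously known for this algorithm. We also show that for generic data and large penalties, the primal iterates can escape exactly when the QCQP is unbounded.

Two ideas are borrowed. Subtracting a linear drift from the dual variables is standard for inconsistent convex problems [9]. Using earlier iterates as reference points comes from the last-iterate analysis of subgradient methods [13], where Beretta, Cesari, Colomboni and Paudice [14] showed that finite dimension removes the loss that grows with the number of iterations. Remark 4 is a multiplicative analogue of that phenomenon.

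Section 2 recalls the algorithm. Sections 3 and 4 treat boundedness and divergence, Section 5 gives examples, and Section 6 concludes.

*Notation:* We regard $\mathbb C^n$ as a real space with inner product $\langle a,b\rangle=\Re\{a^{\mathrm H}b\}$ and norm $\|\cdot\|$, and write $\jmath=\sqrt{-1}$. Sums over $i$ run from $1$ to $m$. Dropping the index $i$ denotes stacking, so that $z=(z_1,\dots,z_m)$ and $\|z\|^2=\sum_i\|z_i\|^2$. The identity matrix is $I$, extreme eigenvalues are $\lambda_{\min}(\cdot)$ and $\lambda_{\max}(\cdot)$, and $\operatorname{dist}(x,S)$ is the distance from $x$ to $S$.

## 2. Problem Statement and Consensus-ADMM

Let $q_i(x)=x^{\mathrm H}A_ix-2\langle b_i,x\rangle$ for $i=0,\dots,m$, with Hermitian $A_i$. We consider

$$\min_{x\in\mathbb C^n}\ q_0(x)\quad\text{s.t.}\quad x\in S_i\triangleq\{z:q_i(z)\le c_i\},\quad i=1,\dots,m.\tag{1}$$

Each $S_i$ is assumed nonempty, so that the algorithm is defined, but their intersection may be empty. We call constraint $i$ *convex* if $A_i\succeq0$, and *nonconvex* otherwise. The algorithm is built in three steps.

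Step i): Constraint $i$ is replaced by $z_i\in S_i$ and $z_i=x$.

Step ii): With a penalty $\rho>0$ and scaled dual variables $u_i$, the augmented Lagrangian is

$$\mathcal L(x,z,u)=q_0(x)+\rho\sum_i\left(\|z_i-x+u_i\|^2-\|u_i\|^2\right).\tag{2}$$

Step iii): The variables are updated in the order used in [2]:

$$z_i^{(k+1)}\in\arg\min_{z_i\in S_i}\|z_i-x^{(k)}+u_i^{(k)}\|^2,\tag{3a}$$

$$x^{(k+1)}=(A_0+m\rho I)^{-1}\Big[b_0+\rho\sum_i\big(z_i^{(k+1)}+u_i^{(k)}\big)\Big],\tag{3b}$$

$$u_i^{(k+1)}=u_i^{(k)}+z_i^{(k+1)}-x^{(k+1)}.\tag{3c}$$

A *run* is any sequence satisfying (3), with arbitrary $(x^{(0)},u^{(0)})$ and arbitrary choices among minimizers in (3a). We write $\mathcal L^{(k)}$ for the value of (2) at iteration $k\ge1$.

We use the following characterization of QCQP-1 [12]. Suppose that $A_i\neq0$ and $q_i<c_i$ somewhere. Then $z\in S_i$ is a nearest point to $\zeta$ if and only if, for some $\mu\ge0$,

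$$\zeta-z=\mu(A_iz-b_i),\qquad\mu\,(q_i(z)-c_i)=0,\qquad I+\mu A_i\succeq0.\tag{4}$$

The nearest point is unique if $I+\mu A_i\succ0$.

## 3. Boundedness Analysis

As noted in [2], combining (3b) and (3c) gives

$$\rho\sum_iu_i^{(k)}=A_0x^{(k)}-b_0,\qquad k\ge1.\tag{5}$$

We attach to each constraint a closed convex set $H_i\supseteq S_i$ and a closed cone $K_i$:

$$\begin{array}{lll}
H_i=S_i,&K_i=\{d:A_id=0,\ \langle b_i,d\rangle\ge0\},&\text{if it is convex},\\
H_i=\mathbb C^n,&K_i=\{d:d^{\mathrm H}A_id\le0\},&\text{if it is nonconvex}.
\end{array}$$

The inconsistency of the convex constraints is measured by

$$\delta^2\triangleq\min_x\sum_i\operatorname{dist}^2(x,H_i).\tag{6}$$

**Remark 1.** A feasible convex QCQP that is bounded from below attains its infimum [15]. Applied to the minimization of $\sum_i\|z_i-x\|^2$ over $x$ and $z_i\in H_i$, this shows that the minimum in (6) is attained. In particular, $\delta=0$ exactly when the convex constraints have a common point.

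**Theorem 1.** *Suppose that*

$$2\,d^{\mathrm H}A_0d+\rho\sum_i\operatorname{dist}^2(d,K_i)>0\qquad\text{for all }d\ne0,\tag{7}$$

*which holds for every $\rho>0$ if $A_0\succ0$. Then there is $R<\infty$, depending only on the data and $\rho$, such that every run satisfies:*

- *$\limsup_k\big(\|x^{(k)}\|+\|z^{(k)}\|\big)\le R$;*
- *$\limsup_k\|u_i^{(k)}\|\le R$ whenever $H_i=\mathbb C^n$, and thus for every nonconvex constraint. The same bound holds for all $i$ if the sets $H_i$ have a common interior point;*
- *$\inf_k\big(\mathcal L^{(k)}-2\rho\delta^2k\big)>-\infty$, so that $\mathcal L^{(k)}$ is bounded from below. If $\delta=0$, in particular if (1) is feasible, then $\limsup_k|\mathcal L^{(k)}|\le R$.*

*Proof.* Three auxiliary facts are proved afterwards, in Remarks 2–4. Throughout, $M\ge1$ denotes a constant that depends only on the data and $\rho$ and may increase from line to line. Since $0\in K_i$, condition (7) gives $2A_0+m\rho I\succ0$, so (3b) is well defined.

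Move the origin to a minimizer of (6), chosen as a common interior point of the $H_i$ if there is one. This translates $x$ and the $z_i$, changes $\mathcal L$ by a constant, and leaves $u_i$, $A_i$ and $K_i$ unchanged. Let $v_i$ be the point of least norm in $H_i$. Optimality in (6) and the projection inequality give

$$\sum_iv_i=0,\qquad\|v\|=\delta,\qquad\langle v_i,a-v_i\rangle\ge0\quad\forall a\in H_i.\tag{8}$$

By Remark 2, for $k\ge1$ we can write

$$x^{(k)}-u_i^{(k)}-z_i^{(k+1)}=g_i^{(k)}+h_i^{(k)},\tag{9}$$

where

$$\langle g_i^{(k)},a-z_i^{(k+1)}\rangle\le0\quad\forall a\in H_i,\tag{10a}$$

$$\|h_i^{(k)}\|+|\langle h_i^{(k)},z_i^{(k+1)}\rangle|\le M\big(1+\|z_i^{(k+1)}\|\big).\tag{10b}$$

We define

$$\begin{aligned}
y_i^{(k)}&=z_i^{(k+1)}-v_i,&r_i^{(k)}&=y_i^{(k)}-x^{(k)},\\
w_i^{(k)}&=x^{(k)}+u_i^{(k)}-kv_i,&p_i^{(k)}&=-g_i^{(k)}-(k+1)v_i,\\
\sigma_k&=\langle g^{(k)},y^{(k)}\rangle,&\Psi_k&=1+\|x^{(k)}\|^2+\|y^{(k)}\|^2+\sigma_k.
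\end{aligned}$$

Taking $a=v_i$ in (10a) shows that every term $\langle g_i^{(k)},y_i^{(k)}\rangle$ of $\sigma_k$ is nonnegative. Our aim is to bound $\Psi_k$.

From (3c) and (9) we have

$$w_i^{(k+1)}=w_i^{(k)}+r_i^{(k)}=x^{(k)}+p_i^{(k)}-h_i^{(k)}.\tag{11}$$

Summing over $i$ and using (5) and (8) yields

$$\sum_i\big(p_i^{(k)}-h_i^{(k)}\big)=\frac{A_0x^{(k)}-b_0}{\rho}+\sum_ir_i^{(k)}.\tag{12}$$

By (10b), these two identities imply

$$\|w^{(k)}-p^{(k)}\|^2\le M\Psi_k,\qquad\Big\|\sum_ip_i^{(k)}\Big\|^2\le M\Psi_k.\tag{13}$$

For any reference point $p\in\mathbb C^{mn}$, we calculate

$$\begin{aligned}
\|w^{(k+1)}-p\|^2-\|w^{(k)}-p\|^2
&\overset{(a)}{=}-\|r^{(k)}\|^2+2\sum_i\langle x^{(k)}+p_i^{(k)}-h_i^{(k)}-p_i,\ r_i^{(k)}\rangle\\
&\overset{(b)}{=}T_1+T_2+T_3,
\end{aligned}\tag{14}$$

where (a) uses (11), (b) uses $r_i^{(k)}=y_i^{(k)}-x^{(k)}$ and (12), and

$$\begin{aligned}
T_1&=-\|r^{(k)}\|^2-\tfrac2\rho\,(x^{(k)})^{\mathrm H}A_0x^{(k)},\\
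T_2&=2\Big\langle\tfrac1\rho b_0+\sum_ip_i,\ x^{(k)}\Big\rangle-2\langle h^{(k)},y^{(k)}\rangle,\\
T_3&=2\langle p^{(k)}-p,\ y^{(k)}\rangle.
\end{aligned}$$

Firstly, Remark 3 provides $\eta\in(0,1]$, depending only on the data and $\rho$, such that

$$T_1\le-2\eta\big(\|x^{(k)}\|^2+\|y^{(k)}\|^2\big)+M.$$

Next, (10b) gives $|\langle h^{(k)},y^{(k)}\rangle|\le M(1+\|y^{(k)}\|)$. Young's inequality then yields

$$T_2\le\eta\big(\|x^{(k)}\|^2+\|y^{(k)}\|^2\big)+M\Big(1+\Big\|\sum_ip_i\Big\|^2\Big).$$

Lastly, $\langle v,y^{(k)}\rangle\ge0$ by (8), so $T_3\le-2\sigma_k$ if $p=0$. If $p=p^{(s)}$ with $1\le s\le k$, then

$$T_3=2\langle g^{(s)}-g^{(k)}-(k-s)v,\ y^{(k)}\rangle\le2\sigma_s-2\sigma_k,$$

because (10a) at iteration $s$, with $a=z_i^{(k+1)}$, gives $\langle g^{(s)},y^{(k)}\rangle\le\sigma_s$.

Substituting these estimates and (13) into (14), we obtain

$$\|w^{(k+1)}\|^2\le\|w^{(k)}\|^2-\eta\Psi_k+M,\tag{15}$$

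$$\|w^{(k+1)}-p^{(s)}\|^2\le\|w^{(k)}-p^{(s)}\|^2-\eta\Psi_k+M\Psi_s,\qquad1\le s\le k.\tag{16}$$

Since $\|w^{(k)}\|^2$ cannot become negative, (15) implies $\liminf_k\Psi_k\le M/\eta$. By (13) and (16), Remark 4 applies to the numbers $\eta\Psi_k$ with constant $M/\eta$. It gives $\Psi_k\le\Gamma\Psi_s$ for all $k\ge s\ge1$, with $\Gamma$ independent of the run. Therefore

$$\limsup_{k\to\infty}\Psi_k\le\Gamma M/\eta,\tag{17}$$

which proves the first part.

For the second part, (9), (10b) and (17) show that it suffices to bound $g_i^{(k)}$. If $H_i$ contains a closed ball of radius $\epsilon$ about the origin, then $v_i=0$ and (10a) gives

$$\epsilon\|g_i^{(k)}\|\le\langle g_i^{(k)},y_i^{(k)}\rangle\le\Psi_k.$$

This covers both cases in the statement.

For the third part, (3c) and (9) give $u_i^{(k+1)}=x^{(k)}-x^{(k+1)}-g_i^{(k)}-h_i^{(k)}$. Expanding (2) and using (5), we find

$$\begin{aligned}
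\mathcal L^{(k+1)}-2\rho\langle u^{(k+1)},v\rangle={}&q_0(x^{(k+1)})+\rho\sum_i\|z_i^{(k+1)}-x^{(k+1)}\|^2-2\langle A_0x^{(k+1)}-b_0,x^{(k+1)}\rangle\\
&+2\rho\sum_i\langle x^{(k)}-x^{(k+1)}-h_i^{(k)},y_i^{(k)}\rangle-2\rho\sigma_k.
\end{aligned}$$

The right-hand side has modulus at most $M(\Psi_k+\Psi_{k+1})$. If $\delta=0$, then $v=0$ and the claim follows from (17). In general, (3c) and (8) give

$$\langle u^{(k+1)}-u^{(k)},v\rangle=\langle z^{(k+1)},v\rangle\ge\delta^2,$$

and summing over $k$ completes the proof. ∎

**Remark 2 (a negative eigenvalue caps the multiplier).** We verify (9) and (10). Let $z$ be a nearest point of $S_i$ to $\zeta$. For a convex constraint, take $g=\zeta-z$ and $h=0$.

For a nonconvex constraint, take $g=0$ and $h=\zeta-z$. Here $q_i$ is unbounded from below, so (4) applies, and its last condition gives

$$0\le\mu\le1/|\lambda_{\min}(A_i)|.$$

Thus $\|h\|=\mu\|A_iz-b_i\|\le M(1+\|z\|)$. Moreover, complementarity removes the quadratic term from

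$$\langle h,z\rangle=\mu\big(z^{\mathrm H}A_iz-\langle b_i,z\rangle\big)=\mu\big(c_i+\langle b_i,z\rangle\big),$$

which proves (10b).

**Remark 3 (the estimate of $T_1$).** Suppose that $a_j\in S_i$, $t_j\to\infty$ and $a_j/t_j\to d$. Dividing $q_i(a_j)\le c_i$ by $t_j^2$ gives $d^{\mathrm H}A_id\le0$. If $A_i\succeq0$, this means $A_id=0$, and $-2\langle b_i,a_j\rangle\le c_i$ also gives $\langle b_i,d\rangle\ge0$. In both cases $d\in K_i$.

Now let $Q(x,y)=\frac2\rho x^{\mathrm H}A_0x+\sum_i\|y_i-x\|^2$. By (7), $Q$ is positive at every nonzero point of the closed cone $\mathbb C^n\times K_1\times\dots\times K_m$. Hence $Q\ge3\eta$ on the unit vectors of this cone, for some $\eta\in(0,1]$.

We claim that $Q(x,y)-2\eta(\|x\|^2+\|y\|^2)$ is bounded from below subject to $y_i+v_i\in S_i$. Otherwise it tends to $-\infty$ along a sequence whose norms tend to infinity. After normalization, a subsequence converges to a unit vector of the cone with $Q\le2\eta$, a contradiction. Since $T_1=-Q(x^{(k)},y^{(k)})$, the estimate follows.

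**Remark 4 (no large bursts in finite dimension).** Inequality (15) bounds $\Psi_k$ only on average, and $w^{(k)}$ may be unbounded. The following fact turns this into a pointwise bound.

*Let $w^{(k)},p^{(k)}\in\mathbb R^D$, $\Psi_k>0$ and $M\ge1$ satisfy, for all $1\le s\le k$,*

$$\|w^{(s)}-p^{(s)}\|^2\le M\Psi_s,\qquad\|w^{(k+1)}-p^{(s)}\|^2\le\|w^{(k)}-p^{(s)}\|^2-\Psi_k+M\Psi_s.$$

*Then $\Psi_T\le\Gamma\Psi_s$ for all $T\ge s$, where $\Gamma=B^{N+1}$, $B=30000M^2$ and $N=2\cdot81^D+2$.*

To prove it, take two steps with reference point $p^{(k)}$ to obtain

$$0\le\|w^{(k+2)}-p^{(k)}\|^2\le3M\Psi_k-\Psi_{k+1}.\tag{18}$$

Suppose that $\Psi_T>B^{N+1}\Psi_s$. For $j=1,\dots,N$, let $t_j<T$ be the last $k\in[s,T]$ with $\Psi_k\le B^j\Psi_s$. By (18), $\Psi_k>B^j\Psi_s/(3M)$ for all $k\in[t_j,T]$. If $j<l$, we therefore have $\Psi_k>2M\Psi_{t_j}$ for all $k\in[t_l,T]$. Hence $t_j<t_l$, and each step $k\in[t_l,T]$ lowers the squared distance to $p^{(t_j)}$ by at least $\Psi_k/2$.

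Place the origin at $w^{(T+1)}$, and set $a_j=p^{(t_j)}$, $\omega_j=w^{(t_j)}$, $\alpha_j=\|a_j\|$ and $\ell=\sqrt{\Psi_T/2}$. We have shown that

$$\|\omega_l-a_j\|^2\ge\alpha_j^2+\ell^2\qquad(j<l),\tag{19a}$$

$$\|\omega_{l'}-a_j\|\le\|\omega_l-a_j\|\qquad(j<l<l').\tag{19b}$$

In addition, $\|\omega_j-a_j\|^2\le M\Psi_T/B\le(\ell/120)^2$. By (19a), the points $a_j$ are thus more than $2\ell/3$ apart, so all but at most one of them satisfy $\alpha_j\ge\ell/3$.

The unit sphere has a $1/40$-net of at most $81^D$ unit vectors. By the pigeonhole principle, three of the remaining points, with indices $j<l<l'$, have directions within $1/40$ of the same unit vector $e$. For each of these indices $\iota$, both $a_\iota$ and $\omega_\iota$ lie within $\alpha_\iota/20$ of $\alpha_\iota e$. Expanding (19a) gives

$$1.05^2\,\alpha_l^2\ge\|\omega_l\|^2\ge2\langle\omega_l,a_j\rangle\ge2\left(1-\tfrac1{10}-\tfrac1{400}\right)\alpha_l\alpha_j.$$

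So $\alpha_l\ge\frac32\alpha_j$, and likewise $\alpha_{l'}\ge\frac32\alpha_l$. But then

$$\|\omega_{l'}-a_j\|-\|\omega_l-a_j\|\ge\alpha_{l'}-\alpha_l-\frac{\alpha_{l'}+\alpha_l+2\alpha_j}{20}\ge\left(\tfrac13-\tfrac15\right)\alpha_{l'}>0,$$

contradicting (19b). ∎

**Remark 5 (all constraints nonconvex).** The constant $\Gamma$ is enormous, but it is not needed when every constraint is nonconvex, as in the simulations of [2]. In that case $p^{(k)}=0$, and (13) and (15) give

$$\|w^{(k+1)}\|^2\le(1-\eta/M)\|w^{(k)}\|^2+M.$$

By (5), $x^{(k)}$ and $u^{(k)}$ are fixed affine functions of $w^{(k)}$. All variables therefore approach a fixed ball at a linear rate.

**Remark 6 (equality constraints).** Theorem 1 also holds when some sets are $S_i=\{q_i=c_i\}$ and (3a) projects onto them directly, as in [1]. After a change of sign, $A_i$ is indefinite or positive semidefinite, and we keep the cone $K_i$ of the inequality $q_i\le c_i$. Only Remark 2 needs to be checked. If $A_i\ne0$ and $q_i-c_i$ takes both signs, (4) holds with $\mu\in\mathbb R$ [12]. There are three cases.

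- If $A_i$ is indefinite, then $|\mu|$ is bounded. Take $H_i=\mathbb C^n$ and $g=0$.
- If $0\ne A_i\succeq0$ and $q_i<c_i$ somewhere, take $H_i=\{q_i\le c_i\}$. When $\mu\ge0$, take $h=0$. Otherwise $|\mu|\le1/\lambda_{\max}(A_i)$, and we take $g=0$.
- In the remaining cases $S_i$ is affine. Take $H_i=S_i$ and $h=0$.

## 4. Divergence Analysis

This section shows that (7) is generically necessary for large penalties. Let $K=\bigcap_iK_i$ and

$$\lambda_*=\min_{d\in K,\ \|d\|=1}d^{\mathrm H}A_0d,\qquad\phi(t)=\min_{\|x\|=1}\Big[x^{\mathrm H}A_0x+t\sum_i\operatorname{dist}^2(x,K_i)\Big],$$

with $\lambda_*=+\infty$ if $K=\{0\}$. The function $\phi$ is continuous and nondecreasing, and $\phi(0)=\lambda_{\min}(A_0)$. By compactness of the sphere, $\phi(t)\to\lambda_*$ as $t\to\infty$. Condition (7) reads $\phi(\rho/2)>0$, so it holds for all large $\rho$ exactly when $\lambda_*>0$.

**Theorem 2.** *For Lebesgue-almost every tuple $(A_0,\dots,A_m)$ of Hermitian matrices, $\lambda_*$ is nonzero and independent of the $b_i$. Moreover, there is $\rho_0$ such that, for all $\rho>\rho_0$ and all $b_i,c_i$ with nonempty $S_i$:*

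- *if $\lambda_*>0$, then $q_0$ is bounded from below on the feasible set, and every run satisfies the conclusions of Theorem 1;*
- *if $\lambda_*<0$, then (1) is unbounded from below, and there is a run on which $\kappa^{-k}x^{(k)}$ tends to a nonzero vector and $\kappa^{-2k}\mathcal L^{(k)}$ tends to a negative number. Here $\kappa>1$ and*

$$\kappa=1+\frac{|\lambda_*|}{m\rho}+o(1/\rho)\qquad(\rho\to\infty).$$

*Proof.* Write $\mathcal I(d)=\{i\ge1:d^{\mathrm H}A_id=0\}$. By Remark 7, we may assume:

- G1) All $A_i$ are nonsingular, so that $K_i=\{d:d^{\mathrm H}A_id\le0\}$, and $\lambda_*\ne0$.
- G2) For every unit vector $d$, the vectors $A_id$, $i\in\mathcal I(d)$, are linearly independent over $\mathbb R$.
- G3) If $\|d\|=1$ and $A_0d+\sum_{i\in\mathcal I(d)}\gamma_iA_id=\lambda d$ with real $\gamma_i$ and $\lambda$, then no $\gamma_i$ is zero.

If $\lambda_*>0$, Theorem 1 applies for large $\rho$. By Remark 3, feasible points tending to infinity have their limiting directions in $K$, so $q_0$ tends to $+\infty$ along them. This proves the first part.

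Let $\lambda_*<0$, attained at $d$. By G2), a small perturbation $d'$ of $d$ satisfies $(d')^{\mathrm H}A_id'<0$ for $i=0,\dots,m$. Large multiples of $d'$ are feasible, so (1) is unbounded from below. Also, every constraint is nonconvex, and (4) is available. We first construct a geometric run for the homogeneous data $b_i=0$, $c_i=0$, and then perturb it.

Firstly, let $m\rho>-\lambda_{\min}(A_0)$. By the intermediate value theorem, there is $\theta\in(0,1)$ with

$$\phi(t)+m\rho\theta=0,\qquad t=\rho(1-\theta^2)/\theta.$$

Since $m\rho\theta\le-\lambda_{\min}(A_0)$, we have $t\to\infty$ and $m\rho\theta\to|\lambda_*|$ as $\rho\to\infty$. Let the unit vector $x$ attain $\phi(t)$, and let $\pi_i$ be a nearest point of $K_i$ to $x$. The quadratic function

$$a\mapsto a^{\mathrm H}A_0a+m\rho\theta\|a\|^2+t\sum_i\|a-\pi_i\|^2$$

is at least $(\phi(t)+m\rho\theta)\|a\|^2=0$ and vanishes at $x$. Its gradient at $x$ is therefore zero. Together with (4), this gives $\gamma_i\ge0$ such that

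$$A_0x+m\rho\theta x+\sum_i\gamma_iA_i\pi_i=0,\qquad t(x-\pi_i)=\gamma_iA_i\pi_i,\qquad\gamma_i\,\pi_i^{\mathrm H}A_i\pi_i=0.\tag{20}$$

Consider any sequence $\rho\to\infty$ along which $x$ converges, say to $d$. Since $t\sum_i\|x-\pi_i\|^2$ is bounded, $\pi_i\to d$ and $d\in K$. For $i\notin\mathcal I(d)$, eventually $\pi_i^{\mathrm H}A_i\pi_i<0$ and $\gamma_i=0$. For $i\in\mathcal I(d)$, the numbers $\gamma_i$ converge by G2), and their limits are positive by G3). By compactness, the $\gamma_i$ therefore stay bounded as $\rho\to\infty$, and for all large $\rho$ each index satisfies

$$\text{either}\quad\pi_i^{\mathrm H}A_i\pi_i<0,\qquad\text{or}\quad\gamma_i>0\ \text{ and }\ A_i\pi_i\ne0.\tag{21}$$

Next, set

$$\kappa=\frac1{1-\theta},\qquad z_i=(1-\theta^2)\pi_i,\qquad u_i=\frac{z_i-x}{\theta},\qquad\mu_i=\frac{\gamma_i}{\rho(1-\theta^2)}.$$

By (20), $u_i=-\theta x-\mu_iA_iz_i=O(1/\rho)$, and consequently

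$$\rho\sum_iu_i=A_0x,\qquad x-u_i=\kappa(I+\mu_iA_i)z_i,\qquad\kappa z_i+u_i=\kappa(x+u_i).\tag{22}$$

For large $\rho$ we have $I+\mu_iA_i\succ0$. By (4) and the middle identity, the homogeneous update (3a) at $\xi=(x,u)$ has the unique solution $\kappa z_i$. The other two identities show that (3b) and (3c) then return $\kappa\xi$.

Lastly, let $G(\cdot,\tau)$ denote one iteration of (3) for the data $(A_i,\tau b_i,\tau^2c_i)$, so that $G(\xi,0)=\kappa\xi$. This map is single-valued and smooth near $(\xi,0)$. Indeed, in the first case of (21), the projection is locally the identity. In the second case, consider the equations

$$(I+\mu A_i)a=\zeta+\mu\tau b_i,\qquad a^{\mathrm H}A_ia-2\tau\langle b_i,a\rangle=\tau^2c_i.$$

Their Jacobian in $(a,\mu)$ is nonsingular at $(\kappa z_i,\mu_i)$ and $\tau=0$, because $I+\mu_iA_i\succ0$ and $A_iz_i\ne0$. The implicit function theorem gives a smooth solution with $\mu>0$ and $I+\mu A_i\succ0$, and (4) identifies it as the unique projection.

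Write $\kappa^{-1}G(\xi+e,\tau)=\xi+Je+E(e,\tau)$, where $J$ is real-linear and both $E$ and $D_eE$ vanish at $(0,0)$. With $\tau_k=\tau_0\kappa^{-k}$, we seek a solution of

$$e^{(k+1)}=Je^{(k)}+E(e^{(k)},\tau_k),\qquad e^{(k)}\to0,\tag{23}$$

by the classical Lyapunov–Perron argument. Choose $\beta\in(1/\kappa,1)$ different from the modulus of every eigenvalue of $J$. Let $P_-$ and $P_+$ be the spectral projections for moduli below and above $\beta$. Any solution of

$$e^{(k)}=\sum_{0\le j<k}J^{k-1-j}P_-E(e^{(j)},\tau_j)-\sum_{j\ge k}J^{k-1-j}P_+E(e^{(j)},\tau_j)$$

with $\sup_k\beta^{-k}\|e^{(k)}\|<\infty$ satisfies (23), where negative powers of $J$ are taken on the range of $P_+$. In this weighted norm, the two sums act as a bounded linear operator on the sequence of values of $E$. The sequence $E(0,\tau_j)$ has norm $O(\tau_0)$, and the Lipschitz constant of $E$ in $e$ tends to zero near $(0,0)$. For small $\tau_0>0$, the right-hand side is thus a contraction of a small ball into itself, and a solution exists.

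Multiplying all variables by $\tau>0$ turns an iteration for $(b_i,c_i)$ into one for $(\tau b_i,\tau^2c_i)$. Hence $(x^{(k)},u^{(k)})=(\xi+e^{(k)})/\tau_k$ defines a run for (1). On this run $\tau_k(x^{(k)},z^{(k)},u^{(k)})\to(x,z,u)$, so

$$\lim_{k\to\infty}\tau_k^2\mathcal L^{(k)}=x^{\mathrm H}A_0x+\rho(2\theta+\theta^2)\|u\|^2\le\lambda_*+O(\rho^{-2}).$$

This is negative for large $\rho$. The expansion of $\kappa$ follows from $m\rho\theta\to|\lambda_*|$, and all conditions imposed on $\rho$ involve only the matrices. ∎

**Remark 7 (genericity).** The exceptional sets for G1)–G3) are semialgebraic, hence measurable, so Fubini's theorem may be used. Almost all matrices are nonsingular, and replacing $A_0$ by $A_0+sI$ shifts $\lambda_*$ by $s$. This gives G1).

For a fixed index set $\mathcal I$, consider the map $d\mapsto(d^{\mathrm H}A_id)_{i\in\mathcal I}$ on the unit sphere. Replacing $A_i$ by $A_i-s_iI$ translates its values. By Sard's theorem, zero is therefore a regular value for almost every tuple. At a zero, the gradients along the sphere are $2A_id$, which gives G2).

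Under this regularity, the matrices $dd^{\mathrm H}$, with $d$ a zero of that map, form a compact submanifold of the Hermitian matrices. Almost every linear function restricts to a Morse function on a submanifold [16, Section 1.7]. Thus, for almost every $A_0$, the function $\operatorname{tr}(A_0X)$ has finitely many critical points $X$ there. For $j\notin\mathcal I$, these points do not depend on $A_j$, so for almost every $A_j$ none of them satisfies $\operatorname{tr}(A_jX)=0$. A zero coefficient $\gamma_j$ in G3) would produce such a critical point with $\mathcal I=\mathcal I(d)\setminus\{j\}$. This gives G3).

## 5. Examples

The following examples, all worked out analytically, mark the limits of the two theorems.

In the first example, we minimize $-|x|^2$ subject to $|x|^2\le1$, with $n=m=1$. Condition (7) is $\rho>2$. By (3b) and (5), $x^{(k+1)}=(\rho z_1^{(k+1)}-x^{(k)})/(\rho-1)$ for $k\ge1$, where $|z_1^{(k+1)}|\le1$. For $1<\rho<2$, the iterates grow geometrically if $|x^{(1)}|$ is large. The factor $2$ in (7) therefore cannot be lowered.

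In the second example, $n=2$, $A_0=\operatorname{diag}(1,-2)$ and $b_0=0$. The six constraints are $\pm x^{\mathrm H}\Sigma_jx-\frac12\|x\|^2\le1$, where $\Sigma_1,\Sigma_2,\Sigma_3$ are the Pauli matrices. All seven matrices of the problem are indefinite. The identity $\sum_j(d^{\mathrm H}\Sigma_jd)^2=\|d\|^4$ gives $K=\{0\}$, so for large $\rho$ all variables and $\mathcal L^{(k)}$ are bounded on every run. An indefinite objective alone thus does not cause the divergence seen in [2]. By contrast, the semidefinite relaxation of this problem is unbounded along $X=tI$.

In the third example, $n=2$, $A_0=I$, and the constraints are $\pm(|x_1|^2-|x_2|^2)\le-1$. The problem is infeasible, yet all variables and $\mathcal L^{(k)}$ are bounded for every $\rho$. No run converges, since a limit would be feasible by (3c). Boundedness hence implies neither convergence nor feasibility.

In the last example, we leave the quadratic class. We minimize $|x|^2$ over $x=s+\jmath t\in\mathbb C$ subject to $\pm t\ge\varphi(s)$, where $\varphi\ge0$. Put $\varepsilon=1/(2\rho)$, start from $x^{(0)}=s_0\in\mathbb R$ and $u_{1,2}^{(0)}=\varepsilon s_0\pm\jmath\nu_0$ with $\nu_0>0$, and select conjugate nearest points $\chi_k\pm\jmath\varphi(\chi_k)$ in (3a). The iterates keep this form, and (3) together with the stationarity of the projection gives

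$$\nu_{k+1}=\nu_k+\varphi(\chi_k),\qquad(1+\varepsilon)s_{k+1}=\chi_k+\varepsilon s_k=s_k-\nu_{k+1}\varphi'(\chi_k).\tag{24}$$

For the cubic constraints $\pm ts^2\ge1$, we have $\varphi(s)=s^{-2}$. If $s_k$ were bounded, then $\chi_k$ would be bounded and $|\nu_{k+1}\varphi'(\chi_k)|\to\infty$, contradicting (24). Primal boundedness therefore fails in degree three, for every $\rho$.

Feasibility does not restore it for general polynomial constraints. Take $\varphi(s)=s^2/(1+s^4)$, which gives quintic constraints satisfied at the origin. Let $\gamma=10^{-4}$ and $\rho\ge5000$, so that $\varepsilon\le\gamma$. We claim that the conditions $s_k>0$ and $10^4\le\nu_k\le\gamma s_k^4$ are preserved. They imply $s_k\ge100$. Comparing the nearest point with the boundary point above $a=(1-\varepsilon)s_k$ gives

$$(\chi_k-a)^2\le(\nu_k+\varphi(a))^2-\nu_k^2\le3\nu_k/a^2.$$

Hence $|\chi_k-s_k|\le0.02s_k$, so $\varphi(\chi_k)\le2s_k^{-2}$ and $-\varphi'(\chi_k)\ge\frac32s_k^{-3}$. With $\omega=\nu_k/s_k^4\le\gamma$, (24) gives $(1+\varepsilon)s_{k+1}\ge(1+\frac32\omega)s_k>0$ and

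$$\frac{\nu_{k+1}}{s_{k+1}^4}\le(1+\gamma)^4\,\frac{\omega+2s_k^{-6}}{1+6\omega}\le(1+\gamma)^4\Big(\frac{\gamma}{1+6\gamma}+\gamma^2\Big)\le(1+\gamma)^4(1-4\gamma)\gamma\le\gamma.$$

This proves the claim. If $s_k$ were bounded, then $\varphi(\chi_k)$ would stay away from zero and $\nu_k\to\infty$, contradicting $\nu_k\le\gamma s_k^4$. The primal iterates are again unbounded.

## 6. Conclusion

We studied when the consensus-ADMM can escape to infinity on a general QCQP. For a positive definite objective matrix, the primal iterates are bounded and the augmented Lagrangian is bounded from below for every penalty and initial point, and only convex constraints can have unbounded dual variables. Condition (7) extends these conclusions to indefinite objectives. For generic matrices and large penalties, the augmented Lagrangian can tend to $-\infty$ exactly when the QCQP is unbounded. The examples show that these results depend on the constraints being quadratic, and that they do not imply convergence.
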